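# Worst-Case Distance Bias of Token-Aware Phase Attention on Low-Dimensional Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to an absolute constant factor, the best decay exponent that a smooth phase can guarantee for the distance bias of Token-Aware Phase Attention (TAPA) on low-dimensional representations. The phase parts of queries and keys are assumed to have a fixed smooth distribution on unknown $d$-dimensional manifolds in $\mathbb R^p$, with $1\le d<p$. Let $\ell$ be the least positive integer with $\binom{\ell+d}{d}>p-d$, and let $\alpha$ be TAPA's distance exponent. For every smooth phase, some such distribution has bias at least a constant times $L^{-\alpha d/\ell}$ at infinitely many distances $L$. Conversely, one random polynomial phase almost surely has bias $O(L^{-c\alpha d/\ell})$ for all such distributions, with $c>0$ absolute. For fixed $d$, the optimal exponent therefore has order $\alpha p^{-1/d}$. TAPA's quadratic phase guarantees no decay when $d\le p/2$, whereas an explicit phase with fewer than $2p$ features guarantees power decay.

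## 1 Introduction

Token-Aware Phase Attention was introduced by Wang, Shen, Munos, Zhan and Tian [1] as a replacement for RoPE [2]. It multiplies the attention score at distance $L$ by $\cos(2\pi L^\alpha\phi)$, where the phase $\phi$ depends on the query and the key. For a quadratic phase on $p$ coordinates, they prove that the mean score, or *intrinsic distance bias*, is $O(L^{-\alpha p})$. They expect higher-order stationary phases to behave similarly, and leave richer families to future work.

Their estimate requires a Schwartz density on the whole representation space. Measurements suggest, however, that hidden representations have intrinsic dimension far below their ambient dimension [3, 4]. Representations are also learned, so they need not be in general position relative to the phase. This leads to the question studied here: **if queries and keys lie on arbitrary $d$-dimensional manifolds, how much decay can the best phase guarantee?**

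Write the guaranteed rate as $L^{-\alpha\kappa}$. For smooth distributions that do not vary with $L$, and for all $1\le d<p$, we prove that the supremum $\kappa^*(p,d)$ of $\kappa$ over smooth phases satisfies

$$10^{-5}\,\frac d\ell\ \le\ \kappa^*(p,d)\ \le\ \frac d\ell,\qquad \ell=\min\Big\{r\ge1:\binom{r+d}{d}>p-d\Big\}.\tag{1}$$

This changes the picture in two ways. First, the exponent in [1] grows with $p$, but at fixed intrinsic dimension the best worst-case exponent tends to zero as $p$ grows. Second, higher-order phases differ qualitatively from the quadratic one. They attain the order in (1), while the quadratic phase has exponent zero for every $d\le p/2$.

These are asymptotic worst-case results. We have not optimized the constants, and we make no empirical claim about trained models.

## 2 Theoretical Limits for Smooth Phases

### 2.1 Background

**Notation.** As in [1], split $q=(q_A,q_P)$ and $k=(k_A,k_P)$, where $q_P,k_P\in\mathbb R^p$, $p=(1-\theta)D$, and $D$ is the head dimension. Fix $\alpha>0$. At positions $m,n$, put $L=|m-n|$ and $\lambda=2\pi L^\alpha$. For a smooth phase $\phi:\mathbb R^p\times\mathbb R^p\to\mathbb R$, the score and its bias are

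$$\mathrm{Attn}=A\cos\big(\lambda\phi(q_P,k_P)\big),\qquad A=\frac{q_A^\top k_A}{\sqrt{\theta D}},\qquad \beta(L)=\mathbb E\,\mathrm{Attn}.$$

The quadratic phase is $q_P^\top k_P/\sqrt p$. Throughout, $1\le d<p$, $\ell$ is as in (1), and $N_r=\binom{r+d}{d}$ counts the monomials of degree at most $r$ in $d$ variables.

**Definition 2.1.** A *$d$-dimensional law* is a finite mixture of distributions of $(q,k)$ of the following form:

- $q_P=x(u)$ and $k_P=y(v)$, where $x,y$ are smooth immersions of open subsets of $\mathbb R^d$ into $\mathbb R^p$;
- $(u,v)$ has a smooth density $\rho$, compactly supported in the product of these open sets;
- $\rho\cdot\mathbb E[A^j\mid u,v]$ is smooth for $j=1,2$.

Queries and keys may be dependent. The definition includes the Schwartz hypothesis of [1] with $\mathbb R^p\times\mathbb R^p$ replaced by a product of compact $d$-manifolds. For one mixture component, $\beta(L)=\operatorname{Re}I(\lambda)$, where

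$$I(\lambda)=\iint e^{i\lambda f(u,v)}a(u,v)\,du\,dv,\qquad f(u,v)=\phi(x(u),y(v)),\qquad a=\rho\,\mathbb E[A\mid u,v].\tag{2}$$

### 2.2 The Bias Exponent

**Definition 2.2.** The *bias exponent* $\kappa_d(\phi)$ is the supremum of all $\kappa\ge0$ such that $\beta(L)=O(L^{-\alpha\kappa})$ for every $d$-dimensional law. The implied constant may depend on the law. Set $\kappa^*(p,d)=\sup_\phi\kappa_d(\phi)$.

If $d\le p/2$, we can put $q_P$ and $k_P$ in orthogonal subspaces and take $A=1$. The quadratic phase then has $\beta\equiv1$. The first theorem shows that every smooth phase has a weaker form of this defect.

**Theorem 2.3 (Unavoidable Bias).** *For every smooth phase there is a $d$-dimensional law, with $q,k$ independent and $A\equiv1$, such that*

$$\limsup_{L\to\infty}L^{\alpha d/\ell}\,\beta(L)>0.$$

*In particular, $\kappa_d(\phi)\le d/\ell$.*

The example has constant $q_A,k_A$, so it also covers phases that depend on those coordinates.

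**Size of the bound.** For fixed $d$ we have $\ell\sim(d!\,p)^{1/d}$ as $p\to\infty$. For $d\ge\sqrt{2p}$ we have $\ell\le2$. When $D=128$ and $\theta=1/2$, the full-dimensional exponent in [1, Theorem 3.2] is $64$, and the bounds are as follows.

| $d$ | 1 | 2 | 4 | 8 | 16 | 32 |
|---|---|---|---|---|---|---|
| $\kappa_d$ of any smooth phase is at most | 1/63 | 1/5 | 1 | 8/3 | 8 | 32 |
| $\kappa_d$ of the quadratic phase | 0 | 0 | 0 | 0 | 0 | 0 |

**Relation to the Schwartz hypothesis.** Add independent noise with a smooth density supported in a ball of radius $\sigma\le1$. The examples then satisfy the hypothesis of [1], and $\beta$ changes by $O(\sigma\lambda)$. In the orthogonal example, $\beta(L)\ge1/2$ for all $L\le(c/\sigma)^{1/\alpha}$. So the rate of [1] returns, but it can set in arbitrarily late.

Theorem 2.3 is proved in Appendix A.

## 3 Polynomial Feature Phases

We now construct phases that match Theorem 2.3 up to a constant factor in the exponent.

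**Definition 3.1.** A phase has *width* $W$ if $\phi(x,y)=F(x)^\top G(y)$ for smooth maps $F,G:\mathbb R^p\to\mathbb R^W$. A *Gaussian polynomial* of degree $s$ has independent $N(0,1)$ coefficients on all monomials of degree at most $s$.

The features $F,G$ are computed once per token. Each query–key pair then needs one phase inner product of length $W$. The quadratic phase has width $p$.

**Theorem 3.2 (Matching Phases).** *Let $W\ge N_{675\ell}+20p$, and let the coordinates of $F,G$ be independent Gaussian polynomials of a common degree at least $1425\ell$. Almost surely, $\phi=F^\top G$ satisfies, for every $d$-dimensional law,*

$$\beta(L)=O\big(L^{-10^{-5}\alpha d/\ell}\big),\qquad \lim_{L\to\infty}\operatorname{Var}(\mathrm{Attn})=\tfrac12\,\mathbb EA^2.$$

Together, Theorems 2.3 and 3.2 prove (1). The variance limit shows that the non-degeneracy in [1, Theorem 3.3] is retained.

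**Remark.** The law may be chosen after $F$ and $G$ are drawn. With large enough degree and width, one phase works for all $d<p$. The required width is $O_d(p)$, and is polynomial in $p$ uniformly in $d$, because $N_\ell\le(d+1)p$ and $N_{675\ell}\le\min(675^dN_\ell,\,N_\ell^{675})$.

For small $d$, a standard transversality argument gives better constants.

**Proposition 3.3.** *If $N_s>2p$, almost every polynomial phase of degree at most $s$ in each argument has $\kappa_d(\phi)\ge1/(2s)$. Consequently,*

$$\frac1{4p}\le\kappa^*(p,1)\le\frac1{p-1}.$$

That argument finds cancellation in one direction, so its exponent never exceeds $1/2$. Theorem 3.2 must also recover the factor $d$. Its proof shows that the keys for which a small patch of queries fails to oscillate lie near the common zeros of many polynomials. A joint small-ball estimate for those polynomials supplies the factor $d$.

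Lastly, we determine within two features the width needed for any power decay.

**Theorem 3.4 (Width Threshold).** *Every phase of width at most $2(p-d)-2$ has $\kappa_d(\phi)=0$. On the other hand, the phase*

$$\phi(x,y)=\sum_{j=1}^{2(p-d)+1}(a_j^\top x)^j\,(a_j^\top y)^j,\qquad a_j=(1,j,\dots,j^{p-1}),$$

*has $\kappa_d(\phi)>0$.*

These three results are proved in Appendices B, E and F.

## 4 Related Work

**Positional encoding.** The closest result is [1, Theorem 3.2], which treats one phase and full-dimensional laws. Later work studies the context limits of RoPE [7] and the effect of intrinsic geometry on the rank of softmax attention [8]. We know of no earlier bound on the best TAPA phase for manifold-supported laws.

**Two-source extractors.** The problem is a real analogue of two-source extraction. The failure of the inner product at half dimension is classical there [9], and Bourgain passed that barrier with a nonlinear encoding [10]. Alrabiah, Goodman, Mosheiff and Ribeiro use inner products of random polynomial maps over $\mathbb F_2$ [11]. Lewko reaches arbitrarily small entropy rates over finite fields [12]. These results do not address the orders of contact that govern decay over $\mathbb R$.

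**Grids and evasive varieties.** Blagojević, Bukh and Karasev show that continuous functions on $\mathbb R^p\times\mathbb R^p$ are constant on certain finite grids. They also exclude larger grids from hypersurfaces using inner products of generic polynomial maps [13]. The phase in Theorem 3.2 has the form used in [11, 13], and our contribution is its decay exponent. The positive half of Theorem 3.4 adapts the distinct degrees and the monomial count of Dvir and Lovett [14].

**Small-ball estimates.** A single polynomial of degree $r$ has small-ball exponent $1/r$ [15]. Lemma B.1 is a version for many polynomials at once. Its proof uses classical Newton interpolation and Vandermonde determinants, and we claim no novelty for that technique.

## A Proof of Theorem 2.3

The appendices use three standard facts.

**(F1)** A smooth map from an $s$-manifold to $\mathbb R^j$, with $j<s$, is constant on some submanifold of dimension $s-j$. This is the constant rank theorem at a point of maximal rank.

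**(F2)** For irrational $t$, the sequence $(tL^\alpha)_{L\ge1}$ is dense modulo 1. For every real $t$, it has a subsequence tending to 0 modulo 1. Both follow from equidistribution [6, Chapter 1], except when $t=0$ or when $t$ is rational and $\alpha$ is an integer. Those cases are immediate.

**(F3)** Let $f$ be smooth and real, and let $a\in C_c^\infty(\mathbb R^j)$. If at each point of $\operatorname{supp}a$ some derivative of $f$ of order between 1 and $s$ is nonzero, then $\int e^{i\lambda f}a=O(\lambda^{-1/s})$. If $a$ is supported close enough to a nondegenerate critical point $z$ and $a(z)\ne0$, the integral is $e^{i\lambda f(z)}\lambda^{-j/2}(c+o(1))$ with $c\ne0$. See [5, VIII.2].

*Proof of Theorem 2.3.* Take $q_A,k_A$ constant with $A=1$.

Suppose that $\nabla_x\phi$ and $\nabla_y\phi$ are never both nonzero. Then $\phi$ depends on only one argument on some product of balls. By (F1), it equals a constant $t$ on a product of $d$-manifolds. There $\beta(L)=\cos\lambda t$, and (F2) finishes the proof.

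Otherwise, choose $(x_0,y_0)$ at which both gradients are nonzero and $t=\phi(x_0,y_0)$ is irrational.

**The case $\ell=1$.** Let $\xi=\nabla_x\phi(x_0,y_0)$, and let $E$ embed $\mathbb R^d$ linearly in $\xi^\perp$. Put $x(u)=x_0+Eu+M|u|^2\xi$, and define $y(v)$ in the same way. Then $f$ has a critical point at the origin, with positive definite Hessian when $M$ is large. Choose a product density supported near the origin and positive there. By (F3), $I(\lambda)=e^{i\lambda t}\lambda^{-d}(c+o(1))$ with $c\ne0$. Now apply (F2).

**The case $\ell\ge2$: the manifolds.** Here $N_{\ell-1}\le p-d$. Write $y=(y',y_p)$, and assume $\partial_{y_p}\phi(x_0,y_0)\ne0$. By the implicit function theorem, near $(x_0,y_0)$,

$$\phi(x,y)-t=b(x,y)\,\big(y_p-g(x,y')\big),$$

where $b,g$ are smooth and $b$ does not vanish.

Send $x$ to the Taylor polynomial of degree $\ell-1$, at $w=0$, of the function $w\mapsto g(x,y_0'+(w,0))$ on $\mathbb R^d$. This map has $N_{\ell-1}\le p-d$ coordinates. By (F1), it equals a fixed polynomial $T$ on a $d$-manifold $x(u)$ near $x_0$. Thus, for small $u,w$,

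$$g\big(x(u),y_0'+(w,0)\big)=T(w)+R(u,w),\qquad |\partial_w^\mu R|\le C_\mu|w|^{\ell-|\mu|}.$$

Let $b_0=b(x(0),(y_0',T(0)))$ and $S(v)=\sum_{i=1}^dv_i^\ell$. For a small $\delta>0$, define the immersion

$$y(v)=\big(y_0'+(\delta v,0),\ T(\delta v)+S(v)/b_0\big).$$

Then $f=t+S+e$, where $e=(b/b_0-1)S-b\,R(u,\delta v)$ and $b$ is evaluated at $(x(u),y(v))$. On $[-\delta,\delta]^{2d}$ we have $b/b_0-1=O(\delta)$, and the derivatives of $b$ are bounded uniformly in $\delta$. The Leibniz rule gives

$$|\partial_v^\mu e|\le C_\mu\,\delta\,|v|^{\ell-|\mu|},\tag{3}$$

with $C_\mu$ independent of $\delta$.

**The case $\ell\ge2$: the integral.** Let $\chi_0\ge0$ be smooth, supported in $(-1,1)$, and equal to 1 near 0. Put $\chi(v)=\prod_i\chi_0(v_i/\delta)$ and

$$J(u)=\int e^{i\lambda(S+e)}\chi\,dv,\qquad J_0=\int e^{i\lambda S}\chi\,dv.$$

The second integral factors, and $\lambda^{d/\ell}J_0\to c_\ell^d$, where $c_\ell=\int_{\mathbb R}e^{is^\ell}ds$. This constant is $2\Gamma(1+1/\ell)e^{i\pi/(2\ell)}$ for even $\ell$ and $2\Gamma(1+1/\ell)\cos(\pi/(2\ell))$ for odd $\ell$. It is nonzero because $\ell\ge2$.

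For $M\ge1$, split both integrals smoothly into a core $|v|\le2M\lambda^{-1/\ell}$ and dyadic shells $|v|\asymp s\ge M\lambda^{-1/\ell}$. By (3), the core integrals differ by at most $C\delta M^{d+\ell}\lambda^{-d/\ell}$.

On a shell, substitute $v=sw$. For small $\delta$, (3) and $|\nabla S|\ge c|v|^{\ell-1}$ show that each phase becomes $\lambda s^\ell$ times a function with bounded derivatives and gradient bounded below. The rescaled cutoffs also have bounded derivatives, uniformly in $\delta$. Integrating by parts $d+1$ times bounds the shell by $Cs^d(\lambda s^\ell)^{-d-1}$. Summing over shells,

$$\lambda^{d/\ell}\,|J(u)-J_0|\le C\big(M^{-1}+\delta M^{d+\ell}\big).$$

Choose $M$, then $\delta$, so that the right side is at most $|c_\ell|^d/2$.

Let $u,v$ be independent. Give $u$ a smooth density supported in $[-\delta,\delta]^d$, and give $v$ the density $\chi/Z$, where $Z=\int\chi$. Then

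$$\big|Z\lambda^{d/\ell}e^{-i\lambda t}I(\lambda)-c_\ell^d\big|\le\tfrac12|c_\ell|^d+o(1).$$

By (F2), $e^{i\lambda t}c_\ell^d\to|c_\ell|^d$ along a sequence of distances. Hence $\limsup\lambda^{d/\ell}\beta(L)\ge|c_\ell|^d/(2Z)>0$. ∎

## B Proof of Theorem 3.2

Let $\gamma_r(z)\in\mathbb R^{N_r}$ list the monomials of degree at most $r$ in $z\in\mathbb R^d$, and let $|E|$ denote Lebesgue measure. Call a sequence of vectors *$\eta$-independent* if each lies at distance greater than $\eta$ from the span of its predecessors. The proof rests on two lemmas, in which $r\ge1$.

**Lemma B.1.** *For a cube $Q_0\subset\mathbb R^d$, a subspace $V\subset\mathbb R^{N_r}$ with $\dim V\le N_r/2$, and $0<\eta\le1$,*

$$\big|\{z\in Q_0:\operatorname{dist}(\gamma_r(z),V)\le\eta\}\big|\le C(Q_0,d,r)\,\eta^{d/(2r)}.$$

Given $r$, call a smooth function $g$ *flat* on a cube $Q$ of side $h$ if

$$\big|\{u\in Q:|\nabla g(u)|\le h^{8r}\}\big|\ge h^{d/4}|Q|.$$

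**Lemma B.2.** *Let $Q\subset[-B,B]^d$ be a cube of side $h<h_0(B,d,r)$, and let $P$ be a Gaussian polynomial of degree $2r+1$ on $\mathbb R^d$. For every fixed smooth $g_0$ and every $t\ge h^{2r}$,*

$$\Pr[g_0+tP\text{ is flat on }Q]\le h^{rdN_r/2}.$$

The lemmas are proved in Appendices C and D.

*Proof of Theorem 3.2.* Set $r=75\ell$, $K=N_{9r}$ and $R=19r$. We have $dN_\ell\ge d(p-d+1)\ge p$, and $N_s/N_{s'}\ge(s+1)/(s'+1)$ for $s\ge s'$. With the hypotheses, this gives

$$dN_r\ge38p,\qquad N_R\ge2K,\qquad W\ge K+20p,\qquad \deg F=\deg G\ge R.\tag{4}$$

Let $\Gamma(y)$ list the monomials of degree at most $R$ in $y\in\mathbb R^p$. Constants below do not depend on $h$, which is always taken small enough.

**Step 1: discretization.** Fix an integer $B\ge1$ and a negative power $h$ of 2. Put $\epsilon=h^{9r}$ and $\mathcal Z=\epsilon\mathbb Z\cap[-B,B]$. A *patch* is a graph $(u,\psi(u))$, $u\in Q$, specified by:

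- a choice of $d$ of the $p$ coordinates to serve as $u$;
- a dyadic cube $Q\subset[-B,B]^d$ of side $h$, with lowest corner $u_Q$;
- a polynomial map $\psi:\mathbb R^d\to\mathbb R^{p-d}$ of degree at most $9r$, whose coefficients in powers of $u-u_Q$ lie in $\mathcal Z$.

There are at most $C\epsilon^{-pK}$ patches. A point $y\in\mathcal Z^p$ is *bad* for a patch if $u\mapsto\phi((u,\psi(u)),y)$ is flat on $Q$.

**Step 2: bad keys lie near a small subspace.** Fix a patch and points $y_1,\dots,y_K\in\mathcal Z^p$ whose vectors $\Gamma(y_j)$ are $h^r$-independent. Put $\omega=h^{19rp}$. We claim that all $K$ points are bad with probability at most $(2\omega)^K$.

Given $G(y_1),\dots,G(y_{j-1})$, the vector $G(y_j)$ is Gaussian with covariance $\sigma_j^2I_W$. Here $\sigma_j$ is the distance from the monomial vector of $y_j$, up to degree $\deg G$, to the span of the earlier ones. Hence $\sigma_j>h^r$.

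Call $j$ *short* if $G(y_j)$ is within $h^{2r}$ of the span of the earlier $G(y_i)$. That span has codimension at least $20p$. So $j$ is short with conditional probability at most $Ch^{20rp}\le\omega$. The set of short indices therefore equals a given set $\Sigma$ with probability at most $\omega^{|\Sigma|}$.

Now condition on $G$. The vectors $G(y_j)$ are almost surely linearly independent, so Gram–Schmidt turns them into orthonormal vectors $e_1,\dots,e_K$. The polynomials $P_j=e_j^\top F$ are independent Gaussian polynomials, and

$$\phi(\cdot,y_j)=t_jP_j+\sum_{i<j}c_{ij}P_i,$$

where $t_j\ge h^{2r}$ unless $j$ is short.

Suppose $j$ is not short. Condition also on $P_1,\dots,P_{j-1}$, which determine whether the earlier points are bad. Condition further on all coefficients of $P_j$, except those of the monomials in $u$ alone of degree at most $2r+1$. By Lemma B.2 and (4), $y_j$ is bad with conditional probability at most $\omega$. The total probability is thus at most $\sum_\Sigma\omega^{|\Sigma|}\omega^{K-|\Sigma|}=(2\omega)^K$, as claimed.

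A union bound over patches and sequences gives

$$C\epsilon^{-2pK}h^{19rpK}=Ch^{rpK},$$

which is summable over dyadic $h$. By Borel–Cantelli, almost surely, for every $B$ and all small $h$, no patch has $K$ bad points with $h^r$-independent vectors $\Gamma(y_j)$. Take the span of a maximal such sequence. Then each patch has a subspace $V$ with

$$\dim V<K,\qquad \operatorname{dist}(\Gamma(y),V)\le h^r\quad\text{for every bad }y.\tag{5}$$

Fix $F,G$ with this property. The rest of the proof is deterministic.

**Step 3: the gradient is rarely small.** Consider an integral (2). After a partition of unity and a change of variables, we may assume that $x$ and $y$ are graphs over $d$ coordinates each. We may also assume that $a$ is supported in a product $Q_1\times Q_2$ of closed cubes inside their domains. Choose $B$ larger than all coordinates of $x,y$, and all Taylor coefficients of $x$ up to order $9r$, near these cubes.

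Let $Q$ be a dyadic cube of side $h$ meeting $Q_1$. Rounding the Taylor polynomial of the graph $x$ at $u_Q$ gives a patch within $O(\epsilon)$ of $x$ in $C^1(Q)$. For $v\in Q_2$, round $y(v)$ to $\tilde y\in\mathcal Z^p$. These two replacements change $\nabla_uf$ by $O(\epsilon)=o(h^{8r})$.

Suppose that $v$ satisfies

$$\big|\{u\in Q:|\nabla_uf(u,v)|\le\epsilon\}\big|\ge h^{d/4}|Q|.\tag{6}$$

Then $\tilde y$ is bad for the patch, so (5) gives $\operatorname{dist}(\Gamma(y(v)),V)\le2h^r$. Project onto the monomials in the graph coordinates $v$. This gives $\operatorname{dist}(\gamma_R(v),V')\le2h^r$, where $V'$ does not depend on $v$ and $\dim V'<K\le N_R/2$.

By Lemma B.1, the set of $v$ satisfying (6) has measure at most $Ch^{rd/(2R)}=Ch^{d/38}$. Summing over $Q$,

$$\big|\{(u,v)\in Q_1\times Q_2:|\nabla_uf|\le\epsilon\}\big|\le C\big(h^{d/4}+h^{d/38}\big)\le C'\epsilon^{d/(342r)}.\tag{7}$$

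By monotonicity, (7) holds for all small $\epsilon$ with a larger constant.

**Step 4: cancellation.** Take $\epsilon=\lambda^{-1/3}$. Let $\zeta$ be smooth, supported in the unit ball, and equal to 1 on the ball of radius $1/2$. By (7), the amplitude $a\,\zeta(\nabla_uf/\epsilon)$ contributes $O(\lambda^{-d/(1026r)})$ to $I(\lambda)$.

The remaining amplitude is supported where $|\nabla_uf|\ge\epsilon/2$. Its derivatives of order $j$ are $O(\epsilon^{-j})$, and those of $\nabla_uf/|\nabla_uf|^2$ are $O(\epsilon^{-j-1})$ there. Integrating by parts $M$ times in $u$ bounds its contribution by $C_M(\lambda\epsilon^2)^{-M}=C_M\lambda^{-M/3}$. Since $1026r=76950\ell$,

$$I(\lambda)=O\big(\lambda^{-d/(76950\ell)}\big)$$

for every $a\in C_c^\infty$. This proves the bias bound.

Finally,

$$\mathbb E\,\mathrm{Attn}^2=\tfrac12\mathbb EA^2+\tfrac12\mathbb E\big[A^2\cos(2\lambda\phi)\big].$$

The same estimate, with amplitude $\rho\,\mathbb E[A^2\mid u,v]$, shows that the last term tends to zero. Since $\beta(L)\to0$, the variance limit follows. ∎

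## C Proof of Lemma B.1

An invertible affine change of $z$ acts on $\gamma_r$ by an invertible linear map. We may therefore take $Q_0=[0,1]^d$.

A *tree* in $[0,1]^j$ with spacings $h_1,\dots,h_j$ is a family of points

$$z_\mu=(t_{\mu_1},t_{\mu_1\mu_2},\dots,t_{\mu_1\cdots\mu_j}),\qquad\mu\in\{0,\dots,r\}^j,$$

such that, for each fixed prefix $\mu_1\cdots\mu_{i-1}$, the $r+1$ numbers $t_{\mu_1\cdots\mu_i}$ are pairwise at least $h_i$ apart.

**Finding a tree.** Put $s=1+1/d$. We show by induction on $j\le d$ that every Borel set $E\subset[0,1]^j$ of positive measure contains a tree with $h_1\cdots h_j\ge c|E|^s$, where $c=c(d,r)>0$.

By greedy selection, a subset of $\mathbb R$ of measure at least $\tau$ contains $r+1$ points pairwise at least $\tau/(2r+2)$ apart. This settles $j=1$.

For $j>1$, let $w(z')$ be the length of the fiber of $E$ over $z'\in[0,1]^{j-1}$. We have $|E|=\int_0^1|\{w\ge\tau\}|\,d\tau$ and $\int_0^1\tau^{-1/s}d\tau=d+1$. So some $\tau\in(0,1]$ satisfies

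$$|\{w\ge\tau\}|\ge\frac{|E|\,\tau^{-1/s}}{d+1}.$$

By induction, $\{w\ge\tau\}$ contains a tree whose spacings have product at least $c|E|^s/\tau$. Extend it in each fiber with spacing $\tau/(2r+2)$. This completes the induction.

**Two bounds on a determinant.** Let $E$ be the set in the lemma. Assume $|E|>0$, and take such a tree in $E$. Let $\Delta$ be the determinant with columns $\gamma_r(z_\mu)$, $|\mu|\le r$. Define

$$P_\mu(z)=\prod_{i=1}^d\ \prod_{0\le j<\mu_i}\big(z_i-t_{\mu_1\cdots\mu_{i-1}j}\big).$$

Each $P_\mu$ is $z^\mu$ plus a combination of proper divisors of $z^\mu$. Hence $\Delta=\det(P_\mu(z_\nu))_{|\mu|,|\nu|\le r}$.

If $\nu$ precedes $\mu$ lexicographically, the first index at which they differ gives a vanishing factor in $P_\mu(z_\nu)$. The matrix is therefore triangular, and $|P_\mu(z_\mu)|\ge\prod_ih_i^{\mu_i}$. By symmetry among $\mu_1,\dots,\mu_d$ and $r-|\mu|$, we have $\sum_{|\mu|\le r}\mu_i=rN_r/(d+1)$. Thus

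$$|\Delta|\ge(h_1\cdots h_d)^{rN_r/(d+1)}\ge c\,|E|^{rN_r/d}.$$

On the other hand, every column is bounded and lies within $\eta$ of $V$. In an orthonormal basis adapted to $V$, at least $N_r/2$ rows have entries of size at most $\eta$. So $|\Delta|\le C\eta^{N_r/2}$. Comparing the two bounds gives $|E|\le C\eta^{d/(2r)}$. ∎

## D Proof of Lemma B.2

Let $J=\lceil N_r/2\rceil$ and $z(u)=(u-u_Q)/h$, where $u_Q$ is the lowest corner of $Q$. Put

$$E=\{u\in Q:|\nabla(g_0+tP)(u)|\le h^{8r}\}.$$

Call $(u_1,\dots,u_J)\in Q^J$ *good* if the vectors $\gamma_r(z(u_j))$ are $h^r$-independent.

Given $u_1,\dots,u_{j-1}$, Lemma B.1 shows that this condition excludes a set of $u_j$ of measure at most $Ch^{d/2}|Q|\le\frac12h^{d/4}|Q|$. Therefore, if $g_0+tP$ is flat, the good tuples in $E^J$ have measure at least

$$\big(\tfrac12h^{d/4}|Q|\big)^J.\tag{8}$$

Next fix a good tuple, and let $\xi_1,\dots,\xi_J$ be the Gram–Schmidt unit vectors of the $\gamma_r(z(u_j))$. The polynomial

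$$\Lambda_j(u)=h^r\,\xi_j^\top\gamma_r(z(u))$$

has degree at most $r$ and coefficients bounded in terms of $B,d,r$. It vanishes at $u_1,\dots,u_{j-1}$, and $\Lambda_j(u_j)>h^{2r}$. For $1\le i\le d$, set

$$H_{ji}(u)=\Lambda_j(u)^2\,(u-u_j)_i.$$

This polynomial has degree at most $2r+1$ and bounded coefficients. Its gradient vanishes at $u_1,\dots,u_{j-1}$. At $u_j$, its gradient is $\Lambda_j(u_j)^2$ times the $i$th coordinate vector.

Let $T$ be the linear map that sends the coefficient vector of a polynomial of degree at most $2r+1$ to its gradients at $u_1,\dots,u_J$. Let $H$ have the coefficient vectors of the $H_{ji}$ as columns. Then $TH$ is block triangular, with determinant at least $h^{4rdJ}$. By Cauchy–Binet and Cauchy–Schwarz,

$$h^{8rdJ}\le\det(TH)^2\le\det(TT^\top)\det(H^\top H)\le C\det(TT^\top).$$

So the Gaussian vector $t\,TP\in\mathbb R^{dJ}$ has density at most $Ch^{-6rdJ}$. It follows that, for any $g_0$,

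$$\Pr[u_1,\dots,u_J\in E]\le Ch^{2rdJ}.$$

By Fubini, the expected measure of the good tuples in $E^J$ is at most $Ch^{2rdJ}|Q|^J$. Markov's inequality and (8) now give, for small $h$,

$$\Pr[g_0+tP\text{ is flat on }Q]\le Ch^{(2r-1/4)dJ}\le h^{rdN_r/2}.\qquad∎$$

## E Proof of Proposition 3.3

Let $\mathcal P$ be the space of phases in the statement, and put $N=N_s$. Locally, each manifold is a graph over one of finitely many sets of $d$ coordinates. Fix these two sets. The base points and the Taylor polynomials of degree $s$ of the two graphs range over a Euclidean space $\mathcal J$ of dimension at most $2pN$.

An element of $\mathcal P\times\mathcal J$ determines the $N^2-1$ derivatives $\partial_u^\mu\partial_v^\nu f$ at the base point with $|\mu|,|\nu|\le s$ and $(\mu,\nu)\ne0$. For a fixed element of $\mathcal J$, this map is linear in $\phi$. It is also onto, because $\mathcal P$ contains every monomial $u^\mu v^\nu$.

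Its zero set in $\mathcal P\times\mathcal J$ is therefore a manifold of codimension $N^2-1$. Since $N\ge2p+1$, this codimension exceeds $\dim\mathcal J$. So the projection of the zero set to $\mathcal P$ has measure zero.

For almost every $\phi$, then, $f$ has a nonzero derivative of order between 1 and $2s$ at every point of every product of $d$-manifolds. By (F3), $\kappa_d(\phi)\ge1/(2s)$. For $d=1$, take $s=2p$ and apply Theorem 2.3 with $\ell=p-1$. ∎

## F Proof of Theorem 3.4

**Narrow phases.** Split $F=(F_1,F_2)$ and $G=(G_1,G_2)$ into matching blocks of length at most $p-d-1$. By (F1), there are $(d+1)$-manifolds $X',Y'$ and constants $c_1,c_2$ with $F_1=c_1$ on $X'$ and $G_2=c_2$ on $Y'$. On $X'\times Y'$,

$$\phi(x,y)=c_1^\top G_1(y)+F_2(x)^\top c_2.$$

Apply (F1) to each summand. This gives $d$-manifolds $X\subset X'$ and $Y\subset Y'$ on whose product $\phi$ is constant. With $A=1$, (F2) gives $\limsup\beta(L)=1$.

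**The explicit phase.** Put $W=2(p-d)+1$, $s=p-d+1$ and $F(x)=((a_j^\top x)^j)_{j\le W}$. Since $N_M$ is a polynomial of degree $d$ in $M$, we can choose $M=M(p,d)$ with

$$N_M>W^s(M+1)^{d-1}.\tag{9}$$

Fix an immersion $x$ and a point $u_0$. Let $U\subset\mathbb R^W$ be the span of the derivatives of $F\circ x$ at $u_0$ of orders $1,\dots,M$. We claim that $\dim U^\perp<s$.

Suppose not. Gaussian elimination gives $s$ vectors in $U^\perp$ whose last nonzero entries equal 1 and occur at distinct indices $j_1,\dots,j_s$. The Vandermonde vectors $a_{j_i}$ are linearly independent, since $s\le p$. Extend the forms $t_i=a_{j_i}^\top x$ to linear coordinates $t_1,\dots,t_p$ on $\mathbb R^p$.

Let $\pi$ send a polynomial $P$ on $\mathbb R^p$ to the Taylor series of $P\circ x$ at $u_0$, modulo terms of order greater than $M$. This is a ring homomorphism into a space of dimension $N_M$. Because $x$ is an immersion, the polynomials of degree at most $M$ already map onto that space.

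For $\xi\in U^\perp$, the polynomial $\xi^\top(F-F(x(u_0)))$ lies in $\ker\pi$. So for each $i\le s$, the power $t_i^{j_i}$ is congruent modulo $\ker\pi$ to a polynomial of smaller total degree. By repeated substitution, the image of $\pi$ is spanned by the images of the monomials of degree at most $M$ in which each of $t_1,\dots,t_s$ has exponent below $W$. There are at most $W^s(M+1)^{d-1}$ of these. This contradicts (9) and proves the claim.

Hence $\dim U\ge p-d+1>W/2$. The same holds for the corresponding span for $F\circ y$ at any point $v_0$, so the two spans are not orthogonal. Some derivative

$$\partial_u^\mu\partial_v^\nu f=\big(\partial^\mu(F\circ x)\big)^\top\partial^\nu(F\circ y),\qquad1\le|\mu|,|\nu|\le M,$$

is therefore nonzero at $(u_0,v_0)$. Since $M$ does not depend on the manifolds, (F3) gives $\kappa_d(\phi)\ge1/(2M)>0$. ∎
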